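# Cyclic Cross-Validation: Optimal Oracle Factors for Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validation compares conditional density estimators by averaging a loss over held-out samples. However, errors such as the Hellinger and Wasserstein errors are not averages of any observable loss. In this paper, we consider an arbitrary bounded error metric that is uniformly continuous in total variation, and we make no assumption on the true conditional density. We determine the smallest factor within which any rule can match the best of $M$ candidates, up to a remainder that vanishes with the sample size $n$. When this factor is finite, a new rule comes arbitrarily close to it with a dimension-free remainder of order $\sqrt{(\log M)/n}$. Under an additional closedness condition, we also determine the optimal factor in expectation when the output need not be one of the candidates. The two factors are $2+\sqrt2$ and $2$ for the squared Hellinger error. On bounded Euclidean domains, they are $5$ and $2$ for the squared 2-Wasserstein error, and both are infinite if the square is omitted.

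**Keywords**

Conditional density estimation, cross-validation, oracle inequality, aggregation, Hellinger distance, Wasserstein distance

## 1 Introduction

The accuracy of a conditional density estimator depends on tuning parameters, which are usually chosen by cross-validation (CV). In their paper on least-squares conditional density estimation, Sugiyama et al. [22] argued that validation should use the same error metric as the final evaluation. They showed how to do this for the squared (SQ) error and the Kullback-Leibler (KL) error.

These two errors are special. Up to a term shared by all candidates, each is linear in the unknown density, so it can be estimated by a sample average. Conditional distribution estimators are now often assessed in Wasserstein distances [6, 11, 14, 20], which lack this property, as do the Hellinger and total variation distances. Moreover, a continuous input is observed only once, so there is no empirical conditional distribution with which to compare a candidate.

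In such cases, one may ask for a candidate whose error is within a constant factor of the best. For total variation, the optimal factor is $3$, and it drops to $2$ if the output need not be a candidate [10, 13, 26]. For other metrics, guarantees have been obtained by constructing suitable tests case by case [2, 3, 4, 7]. To our knowledge, there has been no general criterion for when such a guarantee is possible and no general formula for the optimal factor. The factor appears to have been unknown even for the Hellinger distance [19, 23].

In this paper, we give such a formula for all bounded, uniformly continuous error metrics, and we propose a method called *cyclic cross-validation* (CCV) that attains it. The key observation is that a single output cannot distinguish two random densities with the same mean. This gives a lower bound on the factor, and a duality argument shows that it is the only obstruction. The duality produces scores that compare candidates along cycles, and CCV combines these scores into a selection.

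Section 2 develops the method, proves its optimality, and treats aggregation. Section 3 relates it to existing approaches and shows that ordinary CV cannot replace it. Section 4 computes the factors of standard metrics, and Section 5 lists the remaining questions.

## 2 A New Method of Model Selection

We first formulate the problem, and then construct and analyze CCV.

### 2.1 Validation under a General Error Metric

Let the input domain be $[0,1]^{d_{\mathrm X}}$. Let the output domain $\mathcal Y$ be a Borel subset of $\mathbb R^{d_{\mathrm Y}}$ with the Lebesgue measure, or a countable set with the counting measure. Let $\mathcal P$ be the set of probability densities on $\mathcal Y$, and put $\mathrm{TV}(p,q):=\frac12\int|p-q|$.

By an *error metric*, we mean a function $D:\mathcal P\times\mathcal P\to[0,1]$ with $D(p,p)=0$ that is uniformly continuous with respect to TV. Symmetry and the triangle inequality are not required. We fix a concave non-decreasing function $\omega$, with $\omega(u)\to0$ as $u\to0$, such that

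$$|D(p,q)-D(p',q)|\le\omega(\mathrm{TV}(p,p')).$$

We are given $n$ i.i.d. validation samples $(x_i,y_i)$ with conditional density $p_x:=p(\cdot|x)$. We are also given $M\ge2$ fixed candidates $q^1,\dots,q^M$, for example estimators trained on other data. The error of a conditional density $q$ is

$$R(q):=\mathbb E_x\,D(p_x,q_x).$$

We write $R_j:=R(q^j)$ and $R_*:=\min_jR_j$.

A factor $C\in[1,\infty)$ is *attainable by selection* if, for every $M$ and $\delta\in(0,1)$, there are rules $\widehat j$ and numbers $\epsilon_n\to0$ such that

$$\Pr\bigl(R_{\widehat j}\le CR_*+\epsilon_n\bigr)\ge1-\delta$$

for all input distributions, true conditional densities, and candidates. It is *attainable by aggregation* if rules that may output any conditional density $\widehat q$ satisfy $\mathbb E R(\widehat q)\le CR_*+\epsilon_n$ with the same uniformity. Rules may be randomized. The letter $c$ denotes absolute constants.

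### 2.2 Two Constants of an Error Metric

An *ensemble* $\Pi$ is a finitely supported probability distribution on $\mathcal P$. Its mean is $\overline\Pi:=\mathbb E_{p\sim\Pi}\,p$, and we write $D(\Pi,q):=\mathbb E_{p\sim\Pi}D(p,q)$.

Consider any $L\ge2$, any $q_1,\dots,q_L\in\mathcal P$, and any ensembles $\Pi_1,\dots,\Pi_L$ *with a common mean*. Indices are taken modulo $L$. Let $\kappa_{\mathrm{sel}}$ be the smallest $C\ge1$ such that we always have

$$\sum_{l=1}^LD(\Pi_l,q_{l-1})\le C\sum_{l=1}^LD(\Pi_l,q_l).\tag{1}$$

Let $\kappa_{\mathrm{agg}}$ be the smallest $C\ge1$ such that we always have

$$\inf_{q\in\mathcal P}\sum_{l=1}^LD(\Pi_l,q)\le C\sum_{l=1}^LD(\Pi_l,q_l).\tag{2}$$

Each constant is $\infty$ if no such $C$ exists. The constants involve neither inputs nor samples. We will show that they are the optimal factors.

### 2.3 Cyclic Cross-Validation

Fix a finite $C\ge\kappa_{\mathrm{sel}}$. The following lemma converts Eq.(1) into observable scores.

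**Lemma 1** *For any $q_1,\dots,q_L\in\mathcal P$, there are measurable functions $\psi_1,\dots,\psi_L$ on $\mathcal Y$ such that $\psi_l\ge-C$, $\sum_l\psi_l\le0$, and*

$$\int\psi_l\,p\ \ge\ D(p,q_{l-1})-C\,D(p,q_l)\quad\text{for all }p\in\mathcal P.\tag{3}$$

*Proof.* Put $F_l(p):=D(p,q_{l-1})-CD(p,q_l)+C$, which lies in $[0,1+C]$. For non-negative $g\in L^1$, define

$$V_l(g):=\sup\Bigl\{\sum_k\alpha_kF_l(p_k)\ \Big|\ \sum_k\alpha_kp_k=g\Bigr\},$$

where the sums are finite, $\alpha_k\ge0$, and $p_k\in\mathcal P$. The functional $V_l$ is finite, non-negative, positively homogeneous, and superadditive. It is therefore non-decreasing.

Eq.(1) gives $\sum_lV_l(g)\le LC\int g$. Hence, for non-negative $g_1,\dots,g_L$,

$$\sum_lV_l(g_l)\le\sum_lV_l\bigl(\max_kg_k\bigr)\le LC\int\max(0,g_1,\dots,g_L).$$

The right-hand side is a continuous sublinear functional on $(L^1)^L$, and the left-hand side is concave on the non-negative cone.

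We now use the Hahn-Banach sandwich theorem [21]: if a concave function on a convex set lies below a sublinear functional, then some linear functional lies above the former on that set and below the latter everywhere. Here the linear functional is continuous, so it has the form $\sum_l\int\phi_lg_l$ with $\phi_l\in L^\infty$.

Non-positive arguments show that $\phi_l\ge0$ almost everywhere. Arguments $(g,\dots,g)$ with $g\ge0$ show that $\sum_l\phi_l\le LC$ almost everywhere. Putting $p$ in position $l$ and zero elsewhere gives $\int\phi_lp\ge F_l(p)$. Take $\psi_l:=\phi_l-C$, redefined as zero on the exceptional null set. ∎

For every sequence $J=(j_1,\dots,j_L)\in\{1,\dots,M\}^L$ and every input $x$, let $\psi_{J,l}(x,\cdot)$ be the scores that Lemma 1 gives for $q_x^{j_1},\dots,q_x^{j_L}$. CCV with cycle length $L$ computes

$$\widehat\psi_{J,l}:=\frac1n\sum_{i=1}^n\psi_{J,l}(x_i,y_i),\qquad T(j,k):=\min\bigl\{\widehat\psi_{J,l}\mid j_{l-1}=j,\ j_l=k\bigr\},$$

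and returns

$$\widehat j:=\operatorname*{argmin}_j\ \max_kT(j,k).$$

Thus $T(j,k)$ is the tightest empirical upper bound on $R_j-CR_k$ that any cycle supplies.

To make the scores measurable in $x$, we first round the candidates to a countable dense subset of $\mathcal P$, so that every value of $D$ changes by at most $1/n$. This change is absorbed by the remainders below, and we suppress it.

### 2.4 Optimality Analysis

**Theorem 1** *Let $D$ be an error metric as in Section 2.1.*

*(a) If $\kappa_{\mathrm{sel}}\le C<\infty$, then CCV satisfies, with probability at least $1-\delta$,*

$$R_{\widehat j}\le\frac L{L-1}\,CR_*+cC\sqrt{\frac{L^3\log(M/\delta)}n}.$$

*(b) Suppose in addition that $\sqrt D$ is a distance and that, for some $A\ge1$,*

$$D(r,p_x)\le A\,\mathrm{KL}(r\|p_x)\quad\text{for all }r\in\mathcal P\text{ and all }x.\tag{4}$$

*Then the same rule satisfies, with probability at least $1-\delta$,*

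$$R_{\widehat j}\le\Bigl(\frac{L+1}{L-1}\Bigr)^3CR_*+cCA\,\frac{L^2\log(M/\delta)}n.$$

*(c) If $1\le C<\kappa_{\mathrm{sel}}$, there are $M$ and $\gamma>0$ with the following property. For every $n$ and every selection rule, some problem with uniform inputs and $M$ candidates has*

$$\Pr\bigl(R_{\widehat j}\ge CR_*+\gamma\bigr)\ge\frac1{2M}.$$

*Consequently, $C$ is attainable by selection if and only if $C\ge\kappa_{\mathrm{sel}}$.*

*Proof.* We begin with a deterministic step. Suppose that, for some $\alpha>0$, $\beta$, and $\Delta$,

$$\widehat\psi_{J,l}\ge\alpha R_{j_{l-1}}-\beta R_{j_l}-\Delta\quad\text{for all }J,l.\tag{5}$$

Put $\tau:=\max_kT(\widehat j,k)$, and let $j_1$ be a best candidate. Then

$$\alpha R_{\widehat j}-\beta R_*-\Delta\le T(\widehat j,j_1)\le\tau.$$

For $l=2,\dots,L$, let $j_l$ maximize $T(j_{l-1},\cdot)$, and let $J$ be the resulting sequence. The definition of $\widehat j$ gives $\widehat\psi_{J,l}\ge T(j_{l-1},j_l)\ge\tau$ for these $l$. For the edge that closes the cycle, Eq.(5) gives $\widehat\psi_{J,1}\ge(\alpha-\beta)R_*-\Delta$. Since $\sum_l\widehat\psi_{J,l}\le0$, we obtain $(L-1)\tau\le(\beta-\alpha)R_*+\Delta$. Therefore,

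$$R_{\widehat j}\le\frac L{L-1}\cdot\frac{\beta R_*+\Delta}\alpha.\tag{6}$$

(a) The scores lie in $[-C,(L-1)C]$, and Eq.(3) gives $\mathbb E\widehat\psi_{J,l}\ge R_{j_{l-1}}-CR_{j_l}$. Apply Hoeffding's inequality and a union bound over the $LM^L\le M^{2L}$ pairs $(J,l)$. With probability at least $1-\delta$, Eq.(5) holds with

$$\alpha=1,\qquad\beta=C,\qquad\Delta=C\sqrt{L^3\log(M/\delta)/n}.$$

Eq.(6) now gives (a).

(b) Put $\eta:=1/L$ and $\lambda:=\eta/(3CA)$. Fix $J$, $l$, and $x$, write $\psi:=\psi_{J,l}(x,\cdot)$, and put

$$a:=(1-\eta)D(p_x,q_x^{j_{l-1}}),\qquad b:=C(1+\eta)D(p_x,q_x^{j_l}).$$

Eq.(3) holds for every density, including tilted versions of the true one. Together with the triangle inequality for $\sqrt D$ and the bound $2uv\le\eta u^2+v^2/\eta$, it gives

$$\int\psi\,r\ge a-b-\frac{3C}\eta D(r,p_x)\ge a-b-\frac1\lambda\mathrm{KL}(r\|p_x)$$

for all $r\in\mathcal P$. Choosing $r\propto p_xe^{-\lambda\psi}$ yields

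$$\log\int e^{-\lambda\psi}p_x=-\lambda\int\psi\,r-\mathrm{KL}(r\|p_x)\le\lambda(b-a).$$

The number $z:=\lambda(b-a)$ satisfies $|z|\le\eta$. Hence $e^z\le1+z+z^2\le1+z+\eta\lambda(a+b)$. Averaging over $x$ gives

$$\mathbb E\,e^{-\lambda\psi_{J,l}(x,y)}\le\exp\bigl\{-\lambda(\alpha R_{j_{l-1}}-\beta R_{j_l})\bigr\},$$

where $\alpha=(1-\eta)^2$ and $\beta=C(1+\eta)^2$. By Chernoff's bound and a union bound, Eq.(5) holds with probability at least $1-\delta$ for $\Delta=2L\log(M/\delta)/(\lambda n)$. Eq.(6) gives (b).

(c) Choose $q_l$ and $\Pi_l$, with common mean $\overline p$, that violate Eq.(1). Put $M:=L$ and

$$2\gamma:=\frac1L\sum_l\bigl[D(\Pi_l,q_{l-1})-CD(\Pi_l,q_l)\bigr]>0.$$

Divide the input domain into $LN$ cells of equal volume, indexed by $(s,u)\in\mathbb Z_L\times\{1,\dots,N\}$. On cell $(s,u)$, let candidate $j$ equal $q_{j+s}$. In *scenario* $k$, draw the true density on that cell from $\Pi_{k+s}$, independently across cells. Then $R_{k-1}-CR_k$ has mean $2\gamma$ and variance $O(1/N)$.

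Let $P_0$ be the law of the sample when the outputs are i.i.d. from $\overline p$, independently of the inputs. Given inputs in distinct cells, the outputs have this law in every scenario, after averaging over the draws. The sample law in each scenario is therefore within $n^2/N$ of $P_0$ in total variation.

Under $P_0$, the rule selects some $j$ with probability at least $1/L$. In scenario $k=j+1$, we have $R_*\le R_k$, so the event $R_{\widehat j}\ge CR_*+\gamma$ has probability at least $1/L-o(1)$ as $N\to\infty$. Take $N$ large and fix a draw of the true densities for which this probability is at least its average. This proves (c).

Finally, (a) with $L=\lceil n^{1/5}\rceil+1$ and $R_*\le1$ shows that every finite $C\ge\kappa_{\mathrm{sel}}$ is attainable, and (c) excludes the other factors. ∎

The upper bounds also apply to $K$-fold CV. Average each $\widehat\psi_{J,l}$ over the folds, and let $R_j$ be the average error of the $K$ fits of model $j$. Both Eq.(5) and $\sum_l\widehat\psi_{J,l}\le0$ are preserved by averaging. Thus (a) and (b) hold with $n$ replaced by the fold size and $\delta$ by $\delta/K$ in the remainders.

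### 2.5 Extension to Aggregation

Let $\mathcal F$ be the closure of the convex hull of $\{D(\cdot,q)\mid q\in\mathcal P\}$ in the compact product space $[0,1]^{\mathcal P}$. We call $D$ *closed* if, for every $f\in\mathcal F$ and $\zeta>0$, some finite convex combination of the functions $D(\cdot,q)$ is at most $f+\zeta$ everywhere.

This holds if the functions $D(\cdot,q)$ form a totally bounded set in the supremum norm, because the uniform closure of their convex hull is then compact and equals $\mathcal F$. Thus every error metric on a finite $\mathcal Y$ is closed, and so are powers of Wasserstein distances on a bounded $\mathcal Y$. The Hellinger case is checked in Section 4.2.

**Lemma 2** *Let $D$ be closed, and let $C\ge1$, $a\ge0$, and $b>0$. Suppose that*

$$\inf_q\sum_{j=1}^M\pi_jD(\Pi_j,q)\le C\sum_{j=1}^M\pi_jD(\Pi_j,q_j)+a+\frac b2I\tag{7}$$

*for all probability vectors $\pi$, densities $q_j$, and ensembles $\Pi_j$ with arbitrary means, where*

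$$\overline p:=\sum_j\pi_j\overline\Pi_j,\qquad I:=\sum_j\pi_j\mathrm{KL}(\overline\Pi_j\|\overline p).$$

*Then some aggregation rule satisfies $\mathbb ER(\widehat q)\le CR_*+a+(b\log M+1)/n$.*

*Proof.* Fix $q_1,\dots,q_M$ and positive weights $w_j$ with $\sum_jw_j\le1$. Let $\Psi$ be the set of $\psi\in(L^\infty)^M$ with $\psi_j\ge-\log2$ and $\sum_jw_je^{\psi_j}\le1$. This set is convex and weak-* compact.

Consider a game in which the minimizer chooses $(f,\psi)\in\mathcal F\times\Psi$, and the maximizer chooses a finitely supported law of $(j,p)$. The payoff is

$$\mathbb E\Bigl[f(p)-CD(p,q_j)-b\int\psi_jp\Bigr].$$

Describe the maximizer's law by $\pi$ and $\Pi_1,\dots,\Pi_M$. The minimizer can respond with

$$e^{\psi_j}:=\frac12\Bigl(1+\frac{\pi_j\overline\Pi_j}{w_j\overline p}\Bigr),$$

where $0/0:=0$. This $\psi$ belongs to $\Psi$. Since $(1+u)/2\ge\sqrt u$,

$$\sum_j\pi_j\int\psi_j\overline\Pi_j\ge\frac12\sum_j\pi_j\log\frac{\pi_j}{w_j}+\frac I2\ge\frac I2.$$

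By Eq.(7), the best response has payoff at most $a$.

For a payoff that is affine in each player's choice, and continuous on the minimizer's compact convex set, the minimum and the supremum can be exchanged [15]. Using closedness, we obtain for any $\zeta>0$ a finitely supported law $\nu$ on $\mathcal P$ and $\psi\in\Psi$ such that

$$\mathbb E_{q\sim\nu}D(p,q)\le CD(p,q_j)+a+\zeta+b\int\psi_jp\quad\text{for all }p,j.\tag{8}$$

Start from $w_j^{(1)}:=1/M$. Let $\nu^{(i)}_x$ and $\psi^{(i)}(x,\cdot)$ satisfy Eq.(8) for the weights $w^{(i)}$ and the densities $q_x^1,\dots,q_x^M$. Update the weights by

$$w_j^{(i+1)}:=w_j^{(i)}\exp\psi_j^{(i)}(x_i,y_i).$$

They remain positive with sum at most one, so $\sum_{i=1}^n\psi_j^{(i)}(x_i,y_i)\le\log M$ for every $j$.

At a test input $x$, output a draw from $\frac1n\sum_i\nu_x^{(i)}$. Since $(x_i,y_i)$ is independent of $w^{(i)}$, taking expectations in Eq.(8) and averaging over $i$ gives

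$$\mathbb ER(\widehat q)\le CR_j+a+\zeta+\frac{b\log M}n.$$

For measurability, round the candidates to a countable set and round each $\psi_j$ down to a fine grid. Only countably many instances of Eq.(8) then occur. The rounding errors and $\zeta$ can be made to total at most $1/n$. ∎

**Theorem 2** *Let $D$ be an error metric as in Section 2.1, and put $\Omega(u):=u+\omega(2u)$. If $D$ is closed and $\kappa_{\mathrm{agg}}<\infty$, then some aggregation rule satisfies*

$$\mathbb ER(\widehat q)\le\kappa_{\mathrm{agg}}R_*+2(1+\kappa_{\mathrm{agg}})\,\Omega\Bigl(\sqrt{\frac{\log M}n}\Bigr)+\frac1n.$$

*Whether or not $D$ is closed, no factor below $\kappa_{\mathrm{agg}}$ is attainable by aggregation.*

*Proof.* We first show how to change the mean of an ensemble. Let $\Pi$ put masses $\alpha_k$ on densities $p_k$, let $\overline p\in\mathcal P$, and put $\theta:=\mathrm{TV}(\overline\Pi,\overline p)$. Define $g_k:=\alpha_kp_k\overline p/\overline\Pi$ where $\overline\Pi>0$, and $g_k:=\alpha_k\overline p$ elsewhere. Then

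$$\sum_kg_k=\overline p,\qquad\sum_k\int|g_k-\alpha_kp_k|=2\theta.$$

Writing $g_k=\alpha_k'p_k'$ with $p'_k\in\mathcal P$ defines an ensemble $\Pi'$ with mean $\overline p$. We have $\sum_k|\alpha_k-\alpha_k'|\le2\theta$ and $\sum_k\alpha_k\mathrm{TV}(p_k,p_k')\le2\theta$. By concavity of $\omega$,

$$|D(\Pi,q)-D(\Pi',q)|\le\Omega(\theta)\quad\text{for all }q.$$

Apply this construction to each $\Pi_j$ in Lemma 2, and put $C:=\kappa_{\mathrm{agg}}$. Eq.(2) extends to weighted sums by repeating terms and taking limits. Applying it to the ensembles $\Pi_j'$, and using Pinsker's and Jensen's inequalities, we obtain

$$\inf_q\sum_j\pi_jD(\Pi_j,q)\le C\sum_j\pi_jD(\Pi_j,q_j)+(1+C)\,\Omega\bigl(\sqrt{I/2}\bigr).$$

Put $v:=\sqrt{(\log M)/n}$. Monotonicity and concavity give $\Omega(u)\le\Omega(v)(1+u^2/v^2)$. Thus Eq.(7) holds with $a=(1+C)\Omega(v)$ and $b=a/v^2$, and Lemma 2 gives the upper bound.

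For the lower bound, let $C<\kappa_{\mathrm{agg}}$ and choose a violation of Eq.(2). Use the construction in Theorem 1(c) with a uniformly random scenario $k$. Suppose that the $n$ validation inputs and a test input $x$ lie in distinct cells. Given these inputs, the outputs are independent of $p_x$, and $p_x$ has law $\frac1L\sum_l\Pi_l$. Hence, as $N\to\infty$,

$$\mathbb ER(\widehat q)\ge\frac1L\inf_q\sum_lD(\Pi_l,q)-o(1),\qquad\mathbb ER_*\le\frac1L\sum_lD(\Pi_l,q_l).$$

So, for some fixed true conditional density, $\mathbb ER(\widehat q)-CR_*$ exceeds a positive number that does not depend on $n$. ∎

## 3 Discussions

We now compare these results with existing approaches and identify the ideas that we have borrowed.

### 3.1 Cross-Validation with a Scoring Rule

Ordinary CV minimizes $\sum_iS(q^j_{x_i},y_i)$ for a proper scoring rule $S$ [16]. This covers the SQ and KL criteria of [22] and the kernel scores used to rank conditional generative models [12]. Theorem 1 shows that, among our error metrics, only those induced by scoring rules can be validated with factor one, whatever procedure is used. It also shows that a finite factor is equivalent to an approximate bias-variance decomposition. (For exact decompositions, see [17].)

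**Corollary 1** *(a) The factor $1$ is attainable by selection if and only if there are bounded functions $S(q,\cdot)$ with*

$$D(p,q)=\int\bigl(S(q,\cdot)-S(p,\cdot)\bigr)p.$$

*(b) Some finite factor is attainable by selection if and only if there is $\Gamma<\infty$ such that, for all $\Pi$ and $q$,*

$$D(\Pi,q)\le\Gamma\Bigl[\inf_{\Pi':\,\overline{\Pi'}=\overline\Pi}D(\Pi',q)+\inf_{q'}D(\Pi,q')\Bigr].$$

*Proof.* (a) If $D$ has this form, Eq.(1) is an equality with $C=1$. Conversely, fix $q_0$ and apply Lemma 1 with $C=1$ and $L=2$ to the pair $(q_0,q)$. The right-hand sides of Eq.(3) sum to zero and the left-hand sides sum to at most zero, so both are equalities. Thus $D(p,q)-D(p,q_0)=\int S(q,\cdot)p$ for a bounded $S(q,\cdot)$. Subtract the same identity with $q=p$.

(b) Eq.(1) with $L=2$ gives the inequality with $\Gamma=\kappa_{\mathrm{sel}}$. Conversely, the inequality bounds $D(\Pi_l,q_{l-1})$ by $\Gamma[D(\Pi_{l-1},q_{l-1})+D(\Pi_l,q_l)]$. Summing over $l$ gives Eq.(1) with $C=2\Gamma$. ∎

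One might hope that a well-chosen scoring rule would at least attain a finite factor. This fails for the three main types of metric in Section 4. In the setting of that section, let $\rho_0,\rho_1$ be uniform densities on two balls in $\mathcal Y$ at distance $g>0$ from each other, and put

$$\rho_t:=(1-t)\rho_0+t\rho_1.\tag{9}$$

**Proposition 1** *Let $D$ be a norm, $H^2$, or $W_2^2$, as in Section 4. Let $S$ be a strictly proper scoring rule such that $\sigma(s,t):=\int S(\rho_t,\cdot)\rho_s$ converges absolutely for $s,t\in(0,1)$. Then minimizing the average score attains no finite factor, even for $M=2$.*

*Proof.* Suppose that it attains $C$, and write $D(s,t):=D(\rho_s,\rho_t)$. Consider the vectors

$$\bigl(\sigma(s,t)-\sigma(s,t'),\ D(s,t)-CD(s,t')\bigr).$$

Every convex combination of them is realized by a piecewise constant problem with two candidates. No such combination can have a negative first coordinate and a positive second one, since the law of large numbers would then force the wrong choice.

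Separation in $\mathbb R^2$ therefore gives $\alpha,\beta\ge0$, not both zero, with

$$\beta\,[D(s,t)-CD(s,t')]\le\alpha\,[\sigma(s,t)-\sigma(s,t')].$$

Taking $t'=s\ne t$ shows that $\alpha>0$. Taking $t=s\ne t'$ shows that $\beta>0$, by strict propriety. After rescaling $S$, these two choices give

$$D(s,t)\le B(s,t)\le C,\qquad B(s,t):=\sigma(s,t)-\sigma(s,s).$$

Let $m(t)$ be the slope of the affine function $\sigma(\cdot,t)$. Then

$$B(s,t)+B(t,s)=(s-t)(m(t)-m(s)).$$

Put $t_i:=2^{-i}$. For each of the three metrics, $D(t_i,t_{i+1})/(t_i-t_{i+1})$ is bounded below by a positive number. This is immediate for norms, and it follows from $H^2(\rho_s,\rho_t)\ge\frac12(\sqrt s-\sqrt t)^2$ and $W_2^2(\rho_s,\rho_t)\ge g^2|s-t|$ in the other cases. Hence $m(t_i)\to\infty$, which contradicts $(t_1-t_i)(m(t_i)-m(t_1))\le2C$. ∎

### 3.2 Selection by Pairwise Tests

The minimum-distance method attains the factor $3$ in total variation [13, 26]. Bousquet, Kane, and Moran [10] proved that $3$ is optimal for selection and $2$ for unrestricted outputs, and a nearly optimal sample size for the latter was obtained in [9]. The total variation entries of Table 1 below are therefore known. A related study of unconditional generative models [1] treats integral probability metrics and Rényi divergences.

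The work closest to Theorem 1 is that of Baraud [3], which belongs to the testing tradition of Le Cam and Birgé [7]. It assumes pairwise scores similar to the case $L=2$ of Lemma 1, constructs them for several losses, and uses a min-max selection rule. Our results show that such scores exist whenever any rule has a finite factor. They also remove the loss incurred in passing from two candidates to many, which is the factor $L/(L-1)$ in Eq.(6).

For the squared Hellinger distance and two candidates, the test of [2] gives the factor $3+2\sqrt2$. Lower bounds were studied in [23], and the bound $2+\sqrt2$ is due to [19]. The $\rho$-estimator [4] handles many candidates with a fast remainder but a larger factor. Section 4.2 closes this gap for every number of candidates.

The tilting argument in Theorem 1(b) is a form of the Bobkov-Götze duality [8]. Lower bounds built from inputs that never repeat are familiar in distribution-free inference [5].

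### 3.3 Progressive Mixtures

Lemma 2 follows the information-theoretic approach of Yang and Barron [25], in which averaging successive predictors costs $(\log M)/n$. Since our error is unobservable, the weight updates come from a minimax exchange instead of a likelihood. A similar exchange is used by Lattimore and György [18] for online learning with partial feedback.

## 4 Factors of Standard Error Metrics

Let $\mathcal Y\subset\mathbb R^{d_{\mathrm Y}}$ have non-empty interior and carry the Lebesgue measure. We consider three kinds of error metric:

- Norms $\|p-q\|$ that are bounded by $\mathrm{TV}(p,q)$.
- The squared Hellinger distance $H^2(p,q):=1-\int\sqrt{pq}$.
- Powers of the Euclidean Wasserstein distance $W_s$, $1\le s<\infty$, for which we assume that $\mathcal Y$ has diameter at most one. We use standard facts on couplings from [24].

**Theorem 3** *In every output dimension, the constants are as in Table 1.*

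Table 1: Selection and aggregation constants.

| $D$ | $\kappa_{\mathrm{sel}}$ | $\kappa_{\mathrm{agg}}$ |
|---|---|---|
| A norm, e.g., TV or $W_1$ | $3$ | $2$ |
| $H^2$ | $2+\sqrt2$ | $2$ |
| $W_2^2$ | $5$ | $2$ |
| $W_s^r$ with $r\ge s$ | at most $3^r$ | at most $2^r$ |
| $W_s^r$ with $0<r<s$ | $\infty$ | $\infty$ |

The next three subsections prove this theorem.

### 4.1 Norms and Powers of Wasserstein Distances

*Upper bounds.* Suppose that $D=d^r$ for a distance $d$ and $r\ge1$, and that $D$ is convex in its first argument. This covers norms and $W_s^r$ with $r\ge s$. Let $\overline p$ be the common mean, and put $a_l:=D(\Pi_l,q_l)^{1/r}$. Jensen's inequality gives $d(\overline p,q_l)\le a_l$. The triangle and Minkowski inequalities then give

$$D(\Pi_l,\overline p)\le(2a_l)^r,\qquad D(\Pi_l,q_{l-1})\le(2a_l+a_{l-1})^r\le3^{r-1}(2a_l^r+a_{l-1}^r).$$

Thus $\kappa_{\mathrm{agg}}\le2^r$ and $\kappa_{\mathrm{sel}}\le3^r$.

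*Lower bounds.* Using Eq.(9), put $q_1:=\rho_{1/2+\theta}$ and $q_2:=\rho_{1/2-\theta}$. Let $\Pi_l$ put mass $1/(1+2\theta)$ on $q_l$. Put the remaining mass on $\rho_0$ for $l=1$ and on $\rho_1$ for $l=2$. Both means equal $\rho_{1/2}$.

For a norm, measured in units of $\|\rho_1-\rho_0\|$, we have

$$D(\Pi_l,q_l)=\theta,\qquad D(\Pi_l,q_{l-1})=\frac{\theta(3-2\theta)}{1+2\theta},\qquad\sum_lD(\Pi_l,q)\ge\frac{4\theta}{1+2\theta}.$$

The last bound holds for all $q$ by the triangle inequality. Letting $\theta\to0$ gives the values $3$ and $2$.

For $W_s^r$, we have $D(\Pi_l,q_l)\le2\theta$ and $W_s(q_1,q_2)\ge g(2\theta)^{1/s}$. Every $q$ is at least half this distance from $q_1$ or $q_2$. So the left-hand sides of Eqs.(1) and (2) are at least a constant multiple of $\theta^{r/s}$. If $r<s$, letting $\theta\to0$ shows that both constants are infinite.

### 4.2 Squared Hellinger Distance

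*Upper bounds.* Let $C:=2+\sqrt2$, so that $C^2=2(C-1)^2$. We claim that all non-negative numbers $b_1,\dots,b_L$ satisfy

$$\sum_l(Cb_l-b_{l-1})_+\le(C-1)\Bigl(L\sum_lb_l^2\Bigr)^{1/2}.\tag{10}$$

Let $e_l\in\{0,1\}$ indicate that $Cb_l>b_{l-1}$. The left-hand side equals $\sum_lb_l(Ce_l-e_{l+1})$. The quantity $(Ce_l-e_{l+1})_+^2$ equals $(C-1)^2$ if $(e_l,e_{l+1})=(1,1)$, equals $2(C-1)^2$ if this pair is $(1,0)$, and vanishes otherwise. Around a cycle, the pairs $(1,0)$ and $(0,1)$ occur equally often. Hence these quantities sum to at most $L(C-1)^2$, and the Cauchy-Schwarz inequality proves Eq.(10).

We can now write the scores of Lemma 1 explicitly. Put $r:=\frac1L\sum_lq_l$ and $h_l:=(C\sqrt{q_l}-\sqrt{q_{l-1}})_+$. With $0/0:=0$, define

$$\psi_l(y):=1-C+\frac12\int h_l\sqrt r+\frac{h_l(y)}{2\sqrt{r(y)}}.\tag{11}$$

Clearly $\psi_l\ge-C$. Eq.(10) gives $\sum_lh_l\le L(C-1)\sqrt r$, so $\sum_l\psi_l\le0$. Using $2\sqrt p\le\sqrt r+p/\sqrt r$ on $\{r>0\}$, as in [2], we obtain

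$$H^2(p,q_{l-1})-CH^2(p,q_l)\le1-C+\int h_l\sqrt p\le\int\psi_lp.$$

Averaging over $p\sim\Pi_l$ and summing over $l$ proves Eq.(1).

For aggregation, put $m:=\mathbb E_{p\sim\Pi}\sqrt p$, so that $m\le\sqrt{\overline\Pi}$. For every $q$,

$$\int m\sqrt{\overline\Pi}\ge\int m^2\ge\Bigl(\int m\sqrt q\Bigr)^2.$$

Since $1-u^2\le2(1-u)$, it follows that

$$H^2(\Pi,\overline\Pi)\le2H^2(\Pi,q).\tag{12}$$

Thus $\kappa_{\mathrm{agg}}\le2$.

The metric $H^2$ is also closed. By weak compactness, each $f\in\mathcal F$ has the form $f(p)=1-\int h\sqrt p$ with $h\ge0$ and $\int h^2\le1$. Any density $q\ge h^2$ then satisfies $H^2(\cdot,q)\le f$.

*Lower bounds.* Take disjoint sets $E_1,\dots,E_L$ of equal finite positive volume, and let $\rho$ be uniform on their union. Split each set into $N$ equal pieces. A draw from $\Pi_l$ is obtained from $\rho$ by spreading all the mass of $E_l$ evenly over one uniformly chosen piece of $E_l$. Each $\Pi_l$ has mean $\rho$. Let $q_l$ be uniform on $\bigcup_{k\ne l}E_k$. Then

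$$H^2(\Pi_l,q_l)=1-\sqrt{1-1/L}.$$

For $L=2$, we have $H^2(\Pi_l,q_{l-1})=1-(2N)^{-1/2}$. Letting $N\to\infty$ gives $\kappa_{\mathrm{sel}}\ge2+\sqrt2$.

For general $L$, the average over $l$ of $\mathbb E_{\Pi_l}\sqrt p$ is $\bigl(1-(1-N^{-1/2})/L\bigr)\sqrt\rho$. Hence $\sum_lH^2(\Pi_l,q)\ge1-N^{-1/2}$ for every $q$. Letting $N\to\infty$ gives $\kappa_{\mathrm{agg}}\ge1+\sqrt{1-1/L}$, which tends to $2$.

### 4.3 Squared 2-Wasserstein Distance

*Upper bounds.* Let $D=W_2^2$, let $\Pi$ and $\Pi'$ have the same mean $\overline p$, and put $t^2:=D(\Pi,q)$ and $u^2:=D(\Pi',q')$.

Draw $p\sim\Pi$, and then draw $(Y,Z)$ from an optimal coupling of $p$ and $q$. The variable $Z$ has law $q$ given every $p$, so it is independent of $p$. Given $Z$, draw $Y'$ from the conditional law of $Y$ given $Z$, independently of $(p,Y)$. Then $Y'\sim\overline p$.

By convexity, $W_2(\overline p,q')\le u$. We can therefore draw $Z'\sim q'$, using only $Y'$ and fresh randomness, so that $\mathbb E\|Y'-Z'\|^2\le u^2$.

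The triple $(Z,Y',Z')$ is independent of $p$. Given $p$, the pair $(Y,Y')$ thus couples $p$ with $\overline p$, and $(Y,Z')$ couples $p$ with $q'$. Put $m:=\mathbb E[Y|Z]$ and

$$v^2:=\mathbb E\|Y-m\|^2=\mathbb E\|Y'-m\|^2\le\mathbb E\|Y-Z\|^2=t^2.$$

Given $Z$, the vector $Y-m$ is centered and independent of $(Y',Z')$. Consequently,

$$D(\Pi,\overline p)\le\mathbb E\|Y-Y'\|^2=2v^2\le2t^2,$$

$$D(\Pi,q')\le v^2+\mathbb E\|m-Z'\|^2\le v^2+(v+u)^2\le3t^2+2u^2.$$

The first inequality gives $\kappa_{\mathrm{agg}}\le2$. Apply the second with $(\Pi,q,\Pi',q')=(\Pi_l,q_l,\Pi_{l-1},q_{l-1})$ and sum over $l$ to obtain $\kappa_{\mathrm{sel}}\le5$.

*Lower bounds.* Let $U$ be uniform on $(0,N)$ with $N$ even. Let $Z_1$ be the even integer nearest to $U$ and $Z_2$ the nearest odd integer, so that $|Z_1-Z_2|=1$. Let $Z_l^\pm$ be $Z_l\pm\frac12$, clipped to $[\frac12,N-\frac12]$. Let $q_l$ be the law of $Z_l$, and let $\Pi_l$ be uniform on the laws of $Z_l^+$ and $Z_l^-$. Both means are uniform on $\{\frac12,\frac32,\dots,N-\frac12\}$.

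All these variables are non-decreasing functions of $U$, so the Wasserstein distances between their laws equal their $L^2$ distances. No clipping occurs for $U\in(1,N-1)$, and there the four values $Z_l^\pm$ have variance $\frac12$. Representing any law $q$ on the line by its quantile function, we obtain

$$D(\Pi_l,q_l)=\frac14,\qquad D(\Pi_l,q_{l-1})\ge\frac54\Bigl(1-\frac2N\Bigr),\qquad\sum_lD(\Pi_l,q)\ge1-\frac2N.$$

The resulting bounds on the two constants tend to $5$ and $2$.

To transfer the example to $\mathcal P$, rescale it onto a segment in the interior of $\mathcal Y$. Orthogonal projection onto the line through this segment does not increase $W_2$, so the last bound holds for laws $q$ in any dimension. Finally, convolve all the constructed laws with the uniform density on a small ball. This preserves equality of the means and changes all distances arbitrarily little. Theorem 3 is proved. ∎

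### 4.4 Resulting Oracle Inequalities

**Corollary 2** *Let $\epsilon\in(0,1]$. In the setting of this section, the following bounds hold with an absolute constant $c$. Each selection bound holds with probability at least $1-\delta$, for CCV with a suitable $L$ of order $1/\epsilon$.*

*(a) For $D=H^2$,*

$$R_{\widehat j}\le(2+\sqrt2+\epsilon)R_*+\frac{c\log(M/\delta)}{\epsilon^2n},\qquad\mathbb ER(\widehat q)\le(2+\epsilon)R_*+\frac{c\log M}{\epsilon n}.$$

*(b) For $D=W_2^2$,*

$$R_{\widehat j}\le(5+\epsilon)R_*+c\sqrt{\frac{\log(M/\delta)}{\epsilon^3n}},\qquad\mathbb ER(\widehat q)\le2R_*+c\sqrt{\frac{\log M}n}.$$

*If the true conditional densities satisfy Talagrand's inequality, which is Eq.(4) for $W_2^2$, then the selection remainder in (b) can be replaced by $cA\log(M/\delta)/(\epsilon^2n)$.*

*Proof.* The selection bounds follow from Theorems 1 and 3. For $H^2$, Eq.(4) always holds with $A=1$, because $H^2\le\mathrm{KL}/2$.

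For $W_2^2$, gluing with a maximal coupling shows that we may take $\omega(u)=u$. Theorem 2 then gives the aggregation bound.

For $H^2$, the triangle inequality and Eq.(12) give, for any $\eta>0$,

$$H^2(\Pi_j,\overline p)\le2(1+\eta)H^2(\Pi_j,q_j)+\frac{1+1/\eta}2\,\mathrm{KL}(\overline\Pi_j\|\overline p).$$

Apply Lemma 2 with $\eta=\epsilon/2$, $C=2+\epsilon$, $a=0$, and $b=1+1/\eta$. ∎

## 5 Conclusions and Outlook

For every bounded error metric that is uniformly continuous in total variation, we identified the optimal distribution-free factor for selecting among finitely many conditional densities. We did the same for aggregation under a closedness condition. The recommendation of [22] to validate in the metric of interest can thus be followed for the squared Hellinger and squared 2-Wasserstein errors, at a sharp constant factor and with remainders free of the input and output dimensions. It cannot be followed, at any factor, for the average of $W_2$ itself.

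Our lower bounds use true densities that vary rapidly with the input. Smaller factors may be possible when a smoothness bound is known, and it would be useful to quantify this.

CCV examines $M^L$ sequences. Its scores are explicit for the Hellinger error (Eq.(11)), but in general they come from an existence argument, as does the aggregation rule. Efficient implementations remain to be found.

Finally, Theorem 1(a) gives a remainder of order $n^{-1/2}$ for every factor above $\kappa_{\mathrm{sel}}$, but only $n^{-1/5}$ at $\kappa_{\mathrm{sel}}$ itself. We have not determined the best remainder at that value, the exact constants for the remaining Wasserstein powers, or the corresponding theory for unbounded metrics.

## References

[1] S. Aiyer, Y. Mansour, S. Moran, and H. Shao, "A theoretical framework for statistical evaluability of generative models," preprint, 2026.

[2] Y. Baraud, "Estimator selection with respect to Hellinger-type risks," Probability Theory and Related Fields, vol.151, pp.353–401, 2011.

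[3] Y. Baraud, "Tests and estimation strategies associated to some loss functions," Probability Theory and Related Fields, vol.180, pp.799–846, 2021.

[4] Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: ρ-estimation," Inventiones Mathematicae, vol.207, pp.425–517, 2017.

[5] R.F. Barber, "Is distribution-free inference possible for binary regression?," Electronic Journal of Statistics, vol.14, pp.3487–3524, 2020.

[6] C. Bénézet, Z. Cheng, and S. Jaimungal, "Learning conditional distributions on continuous spaces," arXiv:2406.09375, 2024.

[7] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, vol.42, pp.273–325, 2006.

[8] S.G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," Journal of Functional Analysis, vol.163, pp.1–28, 1999.

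[9] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, and S. Moran, "Statistically near-optimal hypothesis selection," Proceedings of the IEEE Symposium on Foundations of Computer Science, 2021.

[10] O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," Proceedings of the Conference on Learning Theory, 2019.

[11] Y.S. Chin, Z.Y. Jou, T. Morimoto, C.T. Wang, M.C. Chang, T.J. Yen, S.Y. Huang, and T. Hsing, "Generative and nonparametric approaches for conditional distribution estimation: Methods, perspectives, and comparative evaluations," arXiv:2601.22650, 2026.

[12] "Comparing and ranking conditional generative models via expected conditional maximum mean discrepancy," arXiv:2612.17659, 2026.

[13] L. Devroye and G. Lugosi, Combinatorial Methods in Density Estimation, Springer, New York, 2001.

[14] C. Dombry, T. Modeste, and R. Pic, "Stone's theorem for distributional regression in Wasserstein distance," arXiv:2302.00975, 2023.

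[15] K. Fan, "Minimax theorems," Proceedings of the National Academy of Sciences, vol.39, pp.42–47, 1953.

[16] T. Gneiting and A.E. Raftery, "Strictly proper scoring rules, prediction, and estimation," Journal of the American Statistical Association, vol.102, pp.359–378, 2007.

[17] T. Heskes, "Bias-variance decompositions: The exclusive privilege of Bregman divergences," preprint, 2025.

[18] T. Lattimore and A. György, "Mirror descent and the information ratio," Proceedings of the Conference on Learning Theory, 2021.

[19] E. Modak et al., "On robust hypothesis testing with respect to the Hellinger distance," preprint, 2025.

[20] S. Park, K.S. Moon, and H. Kim, "Minimax rates for conditional generative learning under Wasserstein loss," arXiv:2610.35490, 2026.

[21] S. Simons, From Hahn-Banach to Monotonicity, 2nd ed., Springer, 2008.

[22] M. Sugiyama, I. Takeuchi, T. Suzuki, T. Kanamori, H. Hachiya, and D. Okanohara, "Least-squares conditional density estimation," IEICE Transactions on Information and Systems, vol.E93-D, no.3, pp.583–594, 2010.

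[23] A.T. Suresh, "Robust hypothesis testing and distribution estimation in Hellinger distance," Proceedings of the International Conference on Artificial Intelligence and Statistics, 2021.

[24] C. Villani, Optimal Transport: Old and New, Springer, Berlin, 2009.

[25] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," The Annals of Statistics, vol.27, pp.1564–1599, 1999.

[26] Y.G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," The Annals of Statistics, vol.13, pp.768–774, 1985.
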